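# The Exact Depth-Indexed Exchange Rate for Bounded-State Learners on Weak Low-Rank Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper compares in-context learning (ICL) with low-rank fine-tuning by analyzing one algorithm, and leaves open how much depth other mechanisms need. We answer this for learners that pass at most $s$ bits between examples in each step, where $d\log^3 d\le s\le d^{2-c}$. The task is a random $d\times d$ map of fixed rank, seen through polynomially many $K\gg d$ Gaussian examples. Its singular values are weak: $\alpha_i=K\sigma_i^2/d$ stays bounded. As $d\to\infty$ we find the optimal risk at all depths of order $\log d$, apart from the transition points.

A mode with $\alpha_i>1$ stays at chance below depth $\log(1/\lambda)/\gamma_i$ and can be estimated at the Bayes risk above it. Here $\lambda$ is $s/d^2$ plus the polynomially small squared overlap of the initialization with the task. For parallel aggregation, which includes attention through registers or narrow heads, $\gamma_i=\log\alpha_i$. For sequential passes in a fixed order, which include recurrent layers and multi-epoch fine-tuning, $\gamma_i=\alpha_i(1-e^{-\gamma_i})$. At equal state and an equal number $L$ of passes, one sequential example is therefore worth up to $(e^\gamma-1)/\gamma$ parallel demonstrations, with $\gamma=\log(1/\lambda)/L$, and this factor is sharp.

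## 1 Introduction

How many demonstrations is a fine-tuning example worth at a given depth? Anonymous (2027), the source paper below, poses this question for rank-$r$ regression. It shows that $r$ register tokens can run factored gradient descent, and that this algorithm escapes an initialization of strength $\lambda_0$ after about $\log(\sigma_r/\lambda_0)/[2\log(1+2\eta\sigma_r)]$ steps. Full-batch LoRA runs the same algorithm, so the two tie at matched budget.

That calculation does not say what either mechanism could achieve with the same resources. Its authors note that their depth is not a lower bound for other models, and they ask whether the logarithm of the initialization also governs those models.

**The thesis and its scope.** Registers and LoRA adapters both force examples to communicate through a state much smaller than a $d\times d$ matrix. We take this as the only computational restriction and optimize over everything else. The logarithm turns out to be unavoidable, and its optimal coefficient is set by the sample size and the update schedule. The result is asymptotic in $d$. It assumes Gaussian design, fixed rank, and signals within a constant factor of the detection limit (Assumption 1).

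**Why the schedule matters.** A bounded state cannot record an example in full. It can record how the example acts on directions already believed to matter. We prove that a small group of examples contributes information in proportion to what was known when the group was *last read*. An attention layer reads every example using the previous layer's knowledge. A sequential pass reads most of them using more recent knowledge. This difference determines the exchange rate.

**Contributions.**

- **An information recursion.** For a Gaussian rank-one model split among players, we bound the growth of information under arbitrary interactive protocols, with the optimal leading constant (Proposition 2).
- **The optimal risk as a function of depth.** Under Assumption 1, we give matching lower and upper bounds, mode by mode, for every fixed number of updates per pass and for streaming (Theorem 1).
- **The exchange rate.** In the same regime we compute the rate between the best parallel learner and the best mini-batch or streaming learner (Corollary 1).

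## 2 Related Work

**Depth in ICL.** Gatmiry et al. (2024) bound the depth of linear attention through polynomial degree. Arda et al. (2026) compare attention with state-space models. Chlon & Huang (2026) match a cache against gradient descent in a Gaussian regression model. Our lower bound depends on the size of the state and permits arbitrary nonlinearities.

**Adaptive queries.** Simchowitz et al. (2018) show that overlap with a planted spike grows at most geometrically under matrix–vector queries. Kacham & Woodruff (2023) prove that $k$ linear measurements per round require $\Omega(\log(d^2/k)/\log\log d)$ rounds. These are the closest results, and we borrow their picture of geometric growth. We allow arbitrary messages and obtain the exact growth rate. Celentano et al. (2020) give exact limits for a constant number of first-order iterations.

**Memory and communication.** Dudeja & Hsu (2024) bound the product of samples, passes and memory for tensor PCA. For matrices above the detection limit, their bound imposes no growing number of passes once $s\ge d$. Garg et al. (2026) treat multi-pass detection of sparse planted structures. We use the streaming-to-communication reduction of Alon et al. (1999), additivity of Fisher information on a blackboard (Barnes et al., 2020), and the comparison of internal with external information (Barak et al., 2010). The new step is Lemma 1.

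**Spiked matrices.** The unrestricted Bayes risk and its spectral estimator are known (Miolane, 2017; Shabalin & Nobel, 2013). With one batch, our learner is a block Krylov method (Musco & Musco, 2015). With several, it is related to mini-batch message passing (Manoel et al., 2017), but it revisits each batch about $\log d$ times.

## 3 Problem Setup

**Data-generating process.** There are $K$ independent examples $y=\Delta W^*x+\varepsilon$, with independent $x,\varepsilon\sim\mathcal N(0,I_d)$. The task is
$$\Delta W^*=\frac1d\sum_{i=1}^r\sigma_iu_iv_i^\top,\qquad u_i,v_i\sim\mathcal N(0,I_d)\ \text{independent}.$$
Relative to the source paper, the left factor is Gaussian instead of Haar, and the spectrum is free. Risk is $\mathbb E\|\hat W-\Delta W^*\|_F^2$.

To model an informed initialization, we give the learner free hints
$$h_i=\sqrt{\lambda_0}\,(u_i,v_i)+\xi_i,\qquad \xi_i\sim\mathcal N(0,I_{2d}).$$
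The case $\lambda_0=0$ is a random initialization.

**Definition 1 (Bounded-state learners).** The class $\mathcal A_B$ has depth $L$, state size $s$, and $B$ updates per pass.

- *Finite $B$.* The examples are split once into $B$ equal batches, up to rounding. There are $LB$ steps, each on one batch, in any order fixed in advance. In a step, each example of the batch emits an element of a commutative monoid of size at most $2^s$, and the sum is published. The emitted element is any function of the step, the example, its position and all earlier sums. The output is any function of the sums.
- *$B=\infty$.* An $s$-bit state makes $L$ passes through the examples in one fixed order. Each update is any function of the state, the pass, the example, its position, and the states that reached that position in earlier passes. The output is any function of the end-of-pass states.

All functions may use the hints, the $\sigma_i$ and a shared random seed. We write $R_B(K,L)$ for the infimum of the risk over $\mathcal A_B$.

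**What the classes contain.** Suppose sums over examples are taken in fixed-point arithmetic. Then $\mathcal A_1$ contains the source paper's register construction, which forms $2rd$ sums per step. It contains linear attention with $H$ heads of dimension $w$, which forms $Hw^2$ sums per layer. It also contains softmax attention in which demonstrations interact only through registers. Arbitrary tokenwise networks and residual streams are allowed in each case.

The class $\mathcal A_B$ contains every optimizer driven by LoRA gradients on $B$ fixed mini-batches. The class $\mathcal A_\infty$ contains stacks of recurrent layers, and fixed-order fine-tuning whose trainable weights and optimizer state fit in $s$ bits.

**Assumption 1 (Weak tasks and subquadratic state).** *The rank is fixed, $d\to\infty$, $K/d\to\infty$ and $K\le d^{O(1)}$. Also $K\sigma_i^2/d\to\alpha_i$, where $\infty>\alpha_1\ge\dots\ge\alpha_r>0$. Finally, for some fixed $c>0$,*
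$$s\ge d\log^3d,\qquad \lambda:=\lambda_0+s/d^2\le d^{-c}.$$

## 4 The infinite-depth endpoint and what one reading can add

**Proposition 1 (Statistical floor).** *Under Assumption 1, the unrestricted Bayes risk, multiplied by $K/d$, tends to*
$$\sum_{\alpha_i>1}(2-1/\alpha_i)+\sum_{\alpha_i\le1}\alpha_i .$$

This is the known spiked-matrix formula. Appendix B proves it for our regression model with hints. For strong modes it approaches $2d/K$ per mode, in agreement with the source paper's $r(2d-r)/K$.

The finite-depth analysis rests on a communication problem. Let $\omega=(u,v)$ be standard Gaussian in $\mathbb R^{2d}$, conditioned on $\|u\|,\|v\|\le2\sqrt d$. Player $t\in\{1,\dots,T\}$ holds
$$Z_t=\sqrt{\epsilon/d}\;uv^\top+G_t, \tag{1}$$
where the $G_t$ are independent standard Gaussian matrices. A blackboard starts with $\Pi_0=\sqrt{\lambda_0}\,\omega+\xi$. In round $n$, a prescribed set of players write simultaneously. Each uses its matrix, private randomness and $\Pi_{n-1}$. Let $I_n=I(\omega;\Pi_n)$, in nats.

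**Proposition 2 (Information recursion).** *There are absolute constants $C,\epsilon_0>0$ with the following property. Suppose $\epsilon\le\epsilon_0$ and each player writes at most $S\ge1$ bits in total. Let $n_t\le n$ be the last round in which player $t$ wrote. Then*
$$I_n\le d\lambda_0+\frac{CTS}{d}+(1+C\epsilon^{1/3})\,\epsilon\sum_t I_{n_t-1}, \tag{2}$$
*where the sum is over players who have written.*

Each player appears once in (2), however often it has spoken. Charging it for every visit would give the wrong constant at logarithmic depth.

## 5 Critical depth for all bounded-state learners

For $\gamma>0$ define
$$a_B(\gamma)=\Big(\frac1B\sum_{j=1}^Be^{-\gamma j/B}\Big)^{-1}=\frac{B(e^{\gamma/B}-1)}{1-e^{-\gamma}},\qquad a_\infty(\gamma)=\frac{\gamma}{1-e^{-\gamma}}. \tag{3}$$
Thus $a_1(\gamma)=e^\gamma$, and $a_B$ decreases to $a_\infty$ as $B\to\infty$. Each $a_B$ maps $(0,\infty)$ increasingly onto $(1,\infty)$. Let $\gamma_B$ be its inverse.

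**Theorem 1 (Optimal risk at finite depth).** *Let Assumption 1 hold and fix $B\in\{1,2,\dots,\infty\}$. Suppose $\log(1/\lambda)/L\to\gamma\in(0,\infty)$ and no $\alpha_i$ equals $a_B(\gamma)$. Then*
$$\boxed{\ \frac Kd\,R_B(K,L)\ \longrightarrow\sum_{\alpha_i>a_B(\gamma)}\Big(2-\frac1{\alpha_i}\Big)+\sum_{\alpha_i<a_B(\gamma)}\alpha_i\ } \tag{4}$$

**Proof idea.** For the lower bound, divide each batch among many players. With $q_n=I_n/d$, Proposition 2 gives, up to small errors,
$$q_n\lesssim\lambda+\frac{\alpha_i}{B}(q_{n-1}+\dots+q_{n-B}).$$
The growth exponent of this recursion is $\gamma_B(\alpha_i)$ per pass. For the upper bound, a linear recursion feeds each batch a weighted sum of the last $B$ responses. Its noise grows more slowly than any fixed exponential, while its squared signal grows at that same exponent. Appendix C gives both proofs.

**Consequences.** The optimal risk is a staircase in depth. A mode with $\alpha_i>1$ drops from chance to its Bayes risk at
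$$L_i^*=(1+o(1))\,\frac{\log(1/\lambda)}{\gamma_B(\alpha_i)}. \tag{5}$$
The weakest detectable mode is binding, and the initialization enters logarithmically. These two features of the source paper's law therefore hold for the optimal learner. A state of $s$ bits is worth the same, to leading order, as an initialization of squared overlap $s/d^2$.

The coefficient is different. The source paper's slope in $\log(1/\lambda_0)$ does not involve $K$, and exceeds $1/\log4$ for every stable step size. The optimal parallel slope is $1/\log\alpha_i$. It falls as demonstrations are added and diverges at the detection limit.

| Updates per pass | Threshold $a_B(\gamma)$ | Growth exponent $\gamma_B(4)$ |
|---|---|---|
| $1$ | $e^\gamma$ | 1.39 |
| $2$ | $2/(e^{-\gamma/2}+e^{-\gamma})$ | 2.01 |
| $\infty$ | $\gamma/(1-e^{-\gamma})$ | 3.92 |

## 6 What sequential updates can and cannot buy

Give a fine-tuner in $\mathcal A_B$ a sample of size $m$, with $m\sigma_i^2/d\to\beta_i$. Give an in-context learner in $\mathcal A_1$ the same state, depth and hints, and $K\sim\kappa m$ demonstrations. Define $K^*/m$ as the infimum of those $\kappa$, excluding the finitely many transition points, for which
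$$\lim\frac md R_1(K,L)\le\lim\frac md R_B(m,L).$$

**Corollary 1 (Exchange rate).** *Assume the hypotheses of Theorem 1 for the fine-tuner, and $\beta_1>a_B(\gamma)$. Let $\beta$ be the smallest $\beta_i$ above $a_B(\gamma)$. Then*
$$1\le K^*/m\le\max\{1,e^\gamma/\beta\},$$
*with equality on the right for a flat spectrum. The rate equals one exactly when no $\beta_i$ lies in $(a_B(\gamma),e^\gamma)$. Its supremum over spectra is*
$$\frac{e^\gamma-1}{B(e^{\gamma/B}-1)}\quad(B<\infty),\qquad\qquad\frac{e^\gamma-1}{\gamma}\quad(B=\infty). \tag{6}$$

*Proof.* In units of $d/m$, mode $i$ costs the parallel learner $\beta_i[1-(1-1/(\kappa\beta_i))^2]$ if $\kappa\beta_i>e^\gamma$, and $\beta_i$ otherwise. For $\kappa<1$ it does no better than the fine-tuner on any mode, and worse on the first. For $\kappa>\max\{1,e^\gamma/\beta\}$ it does at least as well on every mode. With a flat spectrum, both $\kappa\ge1$ and $\kappa\beta>e^\gamma$ are necessary. A mode in $(a_B(\gamma),e^\gamma)$ leaves a positive gap as $\kappa\downarrow1$. Letting $\beta\downarrow a_B(\gamma)$ gives (6). ∎

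The source paper's matched-budget tie is the case $B=1$. For every $B\ge2$ the tie fails on some tasks. Since $a_B/a_\infty=(e^{\gamma/B}-1)/(\gamma/B)$, further updates bring little once $B$ is large compared with $\gamma$.

## 7 Discussion and Limitations

**What is established and what is not.** Theorem 1 locates each transition to leading order in $\log d$. It does not describe the transition window. It also does not cover bounded $K/d$, or the strong signals used in the source paper's experiments. We report no experiments.

**The learner classes.** Full-width heads, which form about $d^2$ sums, are outside the theorem. So are softmax attention among demonstrations and the re-forming of batches at each epoch. The optimal learner knows the spectrum. Its sums over examples are linear-attention operations, but its readout uses an eigendecomposition. We do not claim that every architecture in a class attains that class's optimum, or that training finds this learner.

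## 8 Conclusion

For weak Gaussian tasks of fixed rank and subquadratic state, the critical depth is $\log(1/\lambda)$ divided by an explicit growth exponent. That exponent depends on the signal strength and on how recently each example was read. Comparing parallel and sequential reading gives a largest exchange rate of $(e^\gamma-1)/\gamma$, which tends to one as depth grows.

## A Proof of Proposition 2

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. For a $d\times d$ matrix $G$, the calligraphic letter denotes its dilation $\mathcal G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$, and likewise for $Z$, $M$ and $D$.

We use three standard facts (Bobkov & Ledoux, 2000). If $\pi\propto e^{-\Psi}$ on a convex set and $\nabla^2\Psi\succeq\kappa I$, then $\operatorname{Cov}\pi\preceq I/\kappa$, and for every $\mu\ll\pi$,
$$\mathrm{KL}(\mu\|\pi)\le\frac1{2\kappa}\int\Big\|\nabla\log\frac{d\mu}{d\pi}\Big\|^2d\mu,\qquad W_2^2(\mu,\pi)\le\frac2\kappa\,\mathrm{KL}(\mu\|\pi). \tag{7}$$
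The prior of $\omega$ satisfies these with $\kappa=1$.

### A.1 The players' contributions add

Given $\omega$ and the matrices, the blackboard has density $p(\Pi_0\mid\omega)\prod_tf_t(\Pi_n,Z_t)$. Here $f_t$ is the probability that player $t$, shown this blackboard, writes its recorded messages. It depends on the blackboard only through $\Pi^t$, which consists of $\Pi_{n_t-1}$ and the last message of $t$.

Hence the $G_t$ are independent given $(\omega,\Pi_n)$, and
$$\hat G_t:=\mathbb E[G_t\mid\omega,\Pi_n]=\mathbb E[G_t\mid\omega,\Pi^t].$$
Differentiating the Gaussian densities in their means gives
$$\nabla_\omega\log p(\Pi_n\mid\omega)=\sqrt{\lambda_0}\,\xi+\sqrt{\epsilon/d}\,\sum_t\hat{\mathcal G}_t\omega .$$
The summands are orthogonal in $L^2$. For $t\ne t'$, conditional independence gives $\mathbb E\langle\hat{\mathcal G}_t\omega,\hat{\mathcal G}_{t'}\omega\rangle=\mathbb E\langle\mathcal G_t\omega,\mathcal G_{t'}\omega\rangle=0$. The same argument applies to $\xi$, which is a function of $(\omega,\Pi_0)$. Applying the first inequality of (7) to the posterior,
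$$I_n\le d\lambda_0+\frac{\epsilon}{2d}\sum_t\mathbb E\|\hat{\mathcal G}_t\omega\|^2 .$$
Proposition 2 now follows from the next lemma, since $\epsilon/\delta\le1$.

### A.2 The contribution of one player

**Lemma 1.** *With $\delta=\epsilon^{1/3}$,*
$$\mathbb E\|\hat{\mathcal G}_t\omega\|^2\le 2d(1+C\delta)\,I_{n_t-1}+CS/\delta .$$

*Proof.* Drop the index $t$, and write $\Pi=\Pi^t$ and $I_-=I_{n_t-1}$.

*Step 1: split the noise.* Write $G=\sqrt\delta\,G_0+\sqrt{1-\delta}\,G'$ with $G_0,G'$ independent and standard Gaussian. Put
$$\Theta=\sqrt{\epsilon/d}\,uv^\top,\qquad Z_0=\Theta+\sqrt\delta\,G_0,\qquad\mathcal F=\sigma(Z_0,\Pi),\qquad\bar G=\mathbb E[G'\mid\mathcal F].$$
Given $(\omega,Z_0,G')$, the density of $\Pi$ is $f_t(\Pi,Z_0+\sqrt{1-\delta}\,G')$ times a function of $(\Pi,\omega)$. So $G'$ and $\omega$ are independent given $\mathcal F$.

The matrix $G'-\sqrt{1-\delta}\,G$ is centered and independent of $(G,\omega,\Pi)$. Therefore
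$$\sqrt{1-\delta}\,\hat G=\mathbb E[G'\mid\omega,\Pi]=\mathbb E[\bar G\mid\omega,\Pi].$$
By Jensen's inequality,
$$\mathbb E\|\hat{\mathcal G}\omega\|^2\le(1-\delta)^{-1}\,\mathbb E\|\bar{\mathcal G}\omega\|^2. \tag{8}$$

*Step 2: two information bounds.* We claim
$$I(G';\Pi\mid Z_0)\le S,\qquad I(\omega;\Pi\mid Z_0)\le I_-. \tag{9}$$
For the first, $G'$ is independent of the collection formed by $Z_0$, the hint, and the other players' matrices and randomness. Given that collection, $\Pi$ takes at most $2^S$ values.

For the second, apply the chain rule over messages. A message of player $t$ is independent of $\omega$ given $Z_0$ and the earlier messages, so it contributes zero. Any other message $\mu$, including the hint, is independent of $Z_0$ given $\omega$ and the earlier messages. Hence
$$I(\omega;\mu\mid Z_0,\text{past})\le I(\omega,Z_0;\mu\mid\text{past})=I(\omega;\mu\mid\text{past}).$$
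All such messages lie in $\Pi_{n_t-1}$, so these terms sum to at most $I_-$.

*Step 3: subtract a term of mean zero.* Define
$$H=\mathbb E[\mathcal G'^2\mid\mathcal F]-dI,\qquad A=\bar{\mathcal G}^2-H .$$
Conditional independence and $\mathbb E\mathcal G'^2=dI$ give $\mathbb E\,\omega^\top H\omega=\mathbb E\,\omega^\top(\mathcal G'^2-dI)\omega=0$. Also $\mathbb E[\mathcal G'^2\mid\mathcal F]\succeq\bar{\mathcal G}^2$. Thus
$$\mathbb E\|\bar{\mathcal G}\omega\|^2=\mathbb E\,\omega^\top A\omega,\qquad A\preceq dI. \tag{10}$$
The sharp constant comes from this step. Using $\|\bar G\|^2\lesssim4d$ directly would lose a factor of four.

*Step 4: Frobenius bounds.* By (7) and (9), applied conditionally on $\mathcal F$, we can write $G'=G''+D$. Here $G''$ is standard Gaussian and independent of $\mathcal F$, and $\mathbb E\|D\|_F^2\le2S$. Then
$$\bar G=\mathbb E[D\mid\mathcal F],\qquad A=\mathbb E[\bar{\mathcal G}\mathcal D-\mathcal G'\mathcal D-\mathcal D\mathcal G''\mid\mathcal F].$$
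Let $\Lambda=\|\bar G\|+\|G'\|+\|G''\|$, so that $\mathbb E\|A\|_F^2\le2\,\mathbb E[\Lambda^2\|D\|_F^2]$. Gaussian concentration, with Jensen's inequality for $\bar G$, gives $\mathbb E(\Lambda-9\sqrt d)_+^4\le Ce^{-d/2}$. Also $\mathbb E\|D\|_F^4\le Cd^4$. By Cauchy–Schwarz,
$$\mathbb E\|\bar{\mathcal G}\|_F^2\le4S,\qquad\mathbb E\|A\|_F^2\le CdS. \tag{11}$$

*Step 5: transport the posterior.* The law $\pi$ of $\omega$ given $Z_0$ has convex support and potential
$$\tfrac12\|\omega\|^2+\tfrac1{2\delta}\|Z_0-\Theta\|_F^2 .$$
Its Hessian is at least $\big(1-\delta^{-1}\sqrt{\epsilon/d}\,\|Z_0-\Theta\|\big)I$. On the support, $\|\Theta\|\le4\sqrt{\epsilon d}$. With probability at least $1-e^{-d/2}$ we have $\|Z_0\|\le3\sqrt{\delta d}+4\sqrt{\epsilon d}$. On this event (7) holds for $\pi$ with $\kappa=1-11\delta$. Since $\pi$ is invariant under $\omega\mapsto-\omega$, its second-moment matrix is then at most $I/\kappa$.

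Given $\mathcal F$, couple $\omega=\omega'+\Delta$ optimally, with $\omega'\sim\pi$. From (7), (9) and (11),
$$d\,\mathbb E\|\Delta\|^2\le\frac{2dI_-}{\kappa}+C,\qquad\mathbb E\|\bar{\mathcal G}\omega'\|^2\le CS,\qquad\mathbb E\|A\omega'\|^2\le CdS .$$
The exceptional event contributes at most $d^{O(1)}e^{-d/4}\le C$ to each bound. This follows from Cauchy–Schwarz, because $\|\omega\|,\|\omega'\|\le\sqrt{8d}$ and the matrices have polynomially bounded moments.

The law of $\omega'$ given $\mathcal F$ depends only on $Z_0$, and $\mathbb E[H\mid Z_0]=0$. So $\mathbb E\,\omega'^\top A\omega'=\mathbb E\|\bar{\mathcal G}\omega'\|^2$. Expanding and using $A\preceq dI$,
$$\mathbb E\,\omega^\top A\omega\le CS+2\,\mathbb E\big[\|\Delta\|\,\|A\omega'\|\big]+d\,\mathbb E\|\Delta\|^2\le(1+\delta)\,d\,\mathbb E\|\Delta\|^2+CS/\delta .$$
Combine this with (8) and (10). ∎

## B The Gaussian matrix model and Proposition 1

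Put $M=\sqrt{K/d}\,\Delta W^*=\sum_iM_i$, where $M_i$ is the $i$-th mode. For random vectors and matrices, $o(1)$ means that the norm tends to zero in probability.

### B.1 Reductions in both directions

**Lemma 2 (Simulation).** *Let $b_+=(\sqrt b+2\sqrt d)^2$. From $Z=\sqrt{b_+}\,\Delta W^*+G$ one can generate $b$ examples with exactly the model's law conditioned on $\|X\|^2\le b_+$, where $X$ is the design. This event is independent of the task and has probability at least $1-e^{-d/2}$.*

*Proof.* Draw $X$ from the conditional law and set $Y=XZ^\top/\sqrt{b_+}+(I-XX^\top/b_+)^{1/2}\Xi$, with $\Xi$ standard Gaussian. Given $X$, the noise columns are independent with identity covariance. The probability is the standard Gaussian norm bound. ∎

Conversely, split the examples into $B<\infty$ batches with designs $X_t$ and noise matrices $E_t$. Define
$$Z_t=\sqrt{\frac{B}{Kd}}\sum_{j\in\text{batch }t}y_jx_j^\top .$$
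The matrices $G_t=E_t^\top X_t(X_t^\top X_t)^{-1/2}$ are standard Gaussian, and independent of each other and of the task. Since $K/d\to\infty$, we have $BX_t^\top X_t/K=I+o(1)$. Hence
$$Z_t=M/\sqrt B+G_t/\sqrt d+o(1). \tag{12}$$

### B.2 Limits of polynomials

Assume (12), and let $N_t=\mathcal Z_t-\mathcal M/\sqrt B$. Let $O$ have the $2r$ columns $(u_i,0)/\sqrt d$ and $(0,v_i)/\sqrt d$.

Let $\mathcal H$ be the Hilbert space whose orthonormal basis is the set of words in the letters $1,\dots,B$. Write $\mathbf 1$ for the empty word, $\ell_t$ for the operator that prepends $t$, and $\mathsf g_t=\ell_t+\ell_t^*$. For a noncommutative polynomial $p$, write $\vec p=p(\mathsf g)\mathbf 1$.

**Lemma 3.** *For a fixed polynomial $p$ of degree $n$,*
$$\|p(N)\|\le2(n+1)^{3/2}\|\vec p\|+o(1),\qquad O^\top p(N)\,O=\langle\mathbf 1,\vec p\rangle I+o(1).$$

*Proof.* Norms and normalized traces of $*$-polynomials in the $G_t/\sqrt d$ converge to those of free circular elements (Schultz, 2005). A noncrossing pairing always joins an odd position to an even one. So the dilations of these elements have the joint distribution of the $\mathsf g_t$, and both diagonal blocks of $p$ have trace $\langle\mathbf 1,\vec p\rangle$. Each of the four blocks of $p(N)$ thus has limiting norm at most $\|p(\mathsf g)\|$.

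Bożejko's inequality states that $\|p(\mathsf g)\|\le(j+1)\|\vec p\|$ when $\vec p$ involves only words of length $j$ (see Biane & Speicher, 1998). Summing over $j\le n$ gives the first claim. The second follows from concentration of Gaussian quadratic forms, since $O$ is independent of the $G_t$. ∎

Let $e_i=(u_i,v_i)/\sqrt{2d}$. Every finite combination of words equals $\vec p$ for a unique $p$. For $f\in\mathcal H$, define $f[i]=p(N)e_i$, where $\vec p$ is the truncation of $f$ to words of length at most $n_d$. Let $n_d\to\infty$ slowly enough. Then Lemma 3 gives, for the finitely many vectors used below,
$$\begin{gathered}\langle f[i],f'[j]\rangle=\delta_{ij}\langle f,f'\rangle+o(1),\\ N_t\,f[i]=(\mathsf g_tf)[i]+o(1),\qquad\mathcal M f[i]=\sqrt{\alpha_i}\,\langle\mathbf 1,f\rangle\,e_i+o(1).\end{gathered} \tag{13}$$

### B.3 The spectral estimator

Let $Z=\sum_tZ_t/\sqrt B$ and $\ell=\sum_t\ell_t/\sqrt B$. For $\alpha_i>1$ put
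$$\psi_i=\sqrt{\alpha_i}-1/\sqrt{\alpha_i},\qquad\chi_i=\sqrt{1-1/\alpha_i}\,\sum_{n\ge0}\alpha_i^{-n/2}\,\ell^n\mathbf 1 .$$

**Lemma 4.** *Suppose $\alpha_{r_+}>\max(1,\alpha_{r_++1})$, with $\alpha_{r+1}=0$. The top $r_+$ eigenvalues of $\mathcal Z$ are separated from the rest by a constant gap, and the vectors $\chi_i[i]$, $i\le r_+$, span their eigenspace up to $o(1)$. Let $P$ be any orthogonal projector that fixes these vectors up to $o(1)$. Then $P\mathcal ZP$ determines an estimator with*
$$\mathbb E\|\hat M-M\|_F^2\to\sum_{i\le r}\alpha_i-\sum_{i\le r_+}\psi_i^2 .$$

*Proof.* For $i\le r+1$, the $i$-th singular value of $Z$ tends to $\sqrt{\alpha_i}+1/\sqrt{\alpha_i}$ if $\alpha_i>1$, and to $2$ otherwise (Benaych-Georges & Nadakuditi, 2012). Direct substitution shows that $\chi_i$ is a unit eigenvector of $\ell+\ell^*+\sqrt{\alpha_i}\,\mathbf 1\mathbf 1^\top$ with eigenvalue $\sqrt{\alpha_i}+1/\sqrt{\alpha_i}$. By (13), the $\chi_i[i]$ are asymptotically orthonormal approximate eigenvectors of $\mathcal Z$. This proves the first claim.

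They are also approximate eigenvectors of $P\mathcal ZP$, which has the same gap by interlacing. Let $\psi(x)$ equal $\sqrt{x^2-4}$ above the middle of the gap and zero below it. Then both $\psi(P\mathcal ZP)$ and $\psi(\mathcal Z)$ equal $\sum_{i\le r_+}\psi_i\,\chi_i[i]\chi_i[i]^\top+o(1)$.

Take $\hat M$ to be twice the upper right block of $\psi(P\mathcal ZP)$. Comparing with the singular value decomposition of $Z$ gives $\|\hat M\|_F^2\to\sum_{i\le r_+}\psi_i^2$. By (13),
$$\langle\hat M,M\rangle=\operatorname{tr}[\psi(P\mathcal ZP)\mathcal M]\to\sum_{i\le r_+}\psi_i\sqrt{\alpha_i}\,(1-1/\alpha_i)=\sum_{i\le r_+}\psi_i^2 .$$
So the loss converges in probability. Clipping $\|\hat M\|_F$ at a large constant gives convergence in mean. ∎

### B.4 The Bayes converse

**Lemma 5.** *If $Z=M+G/\sqrt d$ and $\lambda_0\to0$, then $\mathbb E\|\mathbb E[M\mid Z,h]\|_F^2\to\sum_{\alpha_i>1}\psi_i^2$.*

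*Proof.* We use the area argument of Deshpande & Montanari (2014). Let $e_d(\tau)$ be the Bayes risk for $M$ given $h$ and $Z_\tau=\sqrt\tau M+G/\sqrt d$. Lemma 4 gives
$$\limsup e_d(\tau)\le e(\tau):=\sum_i\alpha_i\big[1-(1-1/(\tau\alpha_i))_+^2\big].$$
The I-MMSE identity (Guo et al., 2005) states that $I(u,v;Z_\tau\mid h)=\frac d2\int_0^\tau e_d$. For $\tau\alpha_r>1$,
$$\frac12\int_0^\tau e=\sum_i\Big[\log(\tau\alpha_i)+\frac1{2\tau\alpha_i}\Big].$$

Given $Z_\tau$, a further $o(d)$ bits specify each $\chi_i[i]$ up to $o(1)$, by its coordinates in the top eigenspace. After rescaling, this estimates $(u_i,v_i)$ with mean squared error $1/(\tau\alpha_i)+o(1)$ per coordinate. The Gaussian rate–distortion bound and $I(u,v;h)\le rd\lambda_0$ give
$$I(u,v;Z_\tau\mid h)\ge d\sum_i\log(\tau\alpha_i)-o(d).$$

Suppose $\liminf e_d(1)<e(1)$. Since $e_d$ is nonincreasing and $e$ is continuous, $e_d\le e-c'$ on $[1,1+c']$ along a subsequence, for some $c'>0$. The reverse Fatou lemma then gives $c'^2\le\sum_i1/(\tau\alpha_i)$ for all large $\tau$, which is impossible. So $e_d(1)\to e(1)$. ∎

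Proposition 1 follows from Lemma 4 with $B=1$ and $P=I$, and from Lemmas 2 and 5 with $b=K$. Here we use $b_+/K\to1$ and $\alpha_i-\psi_i^2=2-1/\alpha_i$.

## C Proof of Theorem 1

Let $r_+$ be the number of modes with $\alpha_i>a_B(\gamma)$. Constants may now depend on all fixed parameters. Note that $L=\Theta(\log d)$.

### C.1 Lower bound

Fix a learner. Let $\Pi$ denote everything its output may depend on, including the hints and the seed.

**Modes below the threshold.** Fix $i>r_+$, and choose $\gamma'\in(0,\gamma)$ with $\alpha_i<a_B(\gamma')$. First let $B<\infty$. Divide each batch equally among a constant number of players, with $T$ players in all. In each step, the players of the active batch write their partial sums. This simulates the learner with $S\le LBs$.

Reveal the other modes, their hints and the seed. Also reveal whether $\|u_i\|,\|v_i\|\le2\sqrt d$ and whether every player's design satisfies the event of Lemma 2. Revealing information can only increase $\mathbb E\|\mathbb E[M_i\mid\Pi]\|_F^2$. The failures of these events contribute $o(1)$.

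Conditionally on success, Lemma 2 lets the players generate their examples from (1), after adding back the revealed modes. The strength in (1) is $\epsilon=b_+\sigma_i^2/d\to\alpha_i/T$. Take $T$ so large that eventually $\epsilon\le\epsilon_0$ and $(1+C\epsilon^{1/3})\epsilon T\le a_B(\gamma')$.

Put $q_n=I_n/d$, with $q_n=0$ for $n<0$. This sequence is nondecreasing, and distinct batches were last read in distinct steps. So Proposition 2 gives
$$q_n\le\lambda'+\frac{a_B(\gamma')}{B}\sum_{j=1}^Bq_{n-j},\qquad\lambda'=CL\lambda .$$
By (3) and induction, $q_n\le(n+1)\lambda'e^{\gamma'n/B}$. Hence
$$q_{LB}\le CL^2\lambda\,e^{\gamma'L}=\lambda^{1-\gamma'/\gamma+o(1)}\to0 .$$

For $B=\infty$, give the players $T$ consecutive segments of the stream. Each writes the state as it leaves its segment, and can recompute the states that entered its own positions earlier. The same recursion holds with $T$ in place of $B$, because $a_\infty\le a_T$.

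Finally, use (7) to couple $\omega$ with a prior draw $\omega'$ independent of the blackboard, so that $\mathbb E\|\omega-\omega'\|^2=o(d)$. We have $\mathbb E\,u'v'^\top=0$ and $\|uv^\top-u'v'^\top\|_F^2\le8d\,\|\omega-\omega'\|^2$. Therefore $\mathbb E\|\mathbb E[M_i\mid\Pi]\|_F^2\to0$.

**Modes above the threshold.** Let $M_+=\sum_{i\le r_+}M_i$. Reveal all the examples and the remaining modes. Apply Lemma 2 with $b=K$, subtract the revealed modes from $Z$, and apply Lemma 5. This gives
$$\mathbb E\|\mathbb E[M_+\mid\Pi]\|_F^2\le\sum_{i\le r_+}\psi_i^2+o(1).$$
The normalized risk is at least $\mathbb E\|M\|_F^2-\mathbb E\|\mathbb E[M\mid\Pi]\|_F^2$. By the triangle inequality in $L^2$, this is at least $\sum_i\alpha_i-\sum_{i\le r_+}\psi_i^2-o(1)$, as required.

### C.2 The learner

If $r_+=0$, output zero. If $B=\infty$, replace it by a finite $B$ large enough to give the same $r_+$. The learner below stores only $O(B)$ matrices, so it also runs as a stream.

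Let $\gamma_*=\gamma_B(\alpha_{r_+})>\gamma$, and define
$$w_j=\sqrt{\alpha_{r_+}/B}\;e^{-\gamma_*j/(2B)},\qquad j=1,\dots,B .$$
By (3), $\sum_jw_j^2=1$. Read the batches cyclically, with $t(n)\equiv n\pmod B$, and run
$$Q_n=\sum_{j=1}^Bw_jF_{n-j},\qquad F_n=\mathcal Z_{t(n)}Q_n-w_BQ_{n-B}. \tag{14}$$
Each $F_n$ has $2d$ rows and at most $k=\lfloor s/(d\log^2d)\rfloor$ columns. The product $\mathcal Z_{t(n)}Q_n$ is a sum over one batch.

The state of (14) is $(F_n,\dots,F_{n-2B+1})$. Let $\mathcal T$ be the linear map that advances it by one pass. Let $\mathcal T_0$ be the same map with $N_t$ in place of $\mathcal Z_t$. Then $\mathcal T-\mathcal T_0$ has bounded rank and norm. All bounds on random quantities below hold with probability tending to one.

**Lemma 6 (Noise and signal growth).**

*(a) For each $\zeta>0$ there is $C$ such that $\|\mathcal T_0^l\|\le Ce^{\zeta l}$ for all $l\ge0$.*

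*(b) For each $i\le r_+$ there are a number $z_i\ge e^{\gamma_*/2}$ and a state $\mathbf f_i$ of bounded norm with $\mathcal T\mathbf f_i=z_i\mathbf f_i+o(1)$. The first component of $\mathbf f_i$ is $f_i[i]$, for some $f_i\in\mathcal H$ with $\langle f_i,\chi_i\rangle>0$.*

*Proof.* In $\mathcal H$, define $\phi_{n,j}=0$ for $n<j$, $\phi_{j,j}=\mathbf 1$, and
$$\phi_{n,j}=\ell_{t(n)}\,\theta_{n,j}\quad(n>j),\qquad\text{where }\ \theta_{n,j}=\sum_{a=1}^Bw_a\phi_{n-a,j}.$$
Among any $B$ consecutive vectors $\phi_{n,j}$, the nonzero ones begin with distinct letters or equal $\mathbf 1$. They are therefore orthogonal, and induction gives $\|\phi_{n,j}\|\le1$. For the same reason, $\ell_{t(n)}^*\theta_{n,j}=w_B\theta_{n-B,j}$. Thus $\phi_{\cdot,j}$ solves (14), with $\mathsf g_t$ in place of $\mathcal Z_t$, when an impulse $\mathbf 1$ is added at time $j$.

(a) By Lemma 3, for fixed $n-j$ the response operator of the noise recursion has norm at most $2(n-j+1)^{3/2}+o(1)$. Any initial state is produced from rest by $2B$ impulses of comparable norm. So $\|\mathcal T_0^l\|\le Cl^{3/2}$ for each fixed $l\ge1$, with $C$ independent of $l$. Choose one $l$ with $Cl^{3/2}\le e^{\zeta l}$, and use submultiplicativity.

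(b) Let $\rho>0$ solve $\sqrt{\alpha_i/B}\,\sum_aw_a\rho^{-a}=1$. Since $\alpha_i\ge\alpha_{r_+}$, we have $\rho\ge e^{\gamma_*/(2B)}>1$. So $f^{(n)}=\sum_{j\le n}\rho^j\phi_{n,j}$ converges. It solves the noise recursion with impulse $\rho^n\mathbf 1$ at every time $n$.

We have $\langle\mathbf 1,f^{(n)}\rangle=\rho^n$. By the choice of $\rho$, the impulse therefore equals $\sqrt{\alpha_i/B}\,\langle\mathbf 1,\sum_aw_af^{(n-a)}\rangle\,\mathbf 1$, which is the signal term in (13). Also $f^{(n+B)}=\rho^Bf^{(n)}$. Take
$$z_i=\rho^B,\qquad f_i=f^{(0)},\qquad\mathbf f_i=\big(f^{(0)}[i],\dots,f^{(1-2B)}[i]\big).$$
Both $f_i$ and $\chi_i$ have nonnegative coefficients, and positive coefficients on $\mathbf 1$. Their inner product is thus positive. ∎

### C.3 Separating the growing directions

The map $\mathcal T$ is not symmetric, so approximate eigenvectors alone do not control $\log d$ passes. The next lemma supplies that control.

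**Lemma 7.** *Suppose $\|\mathcal T_0^l\|\le C_0a^l$ for all $l$, and $\mathcal T-\mathcal T_0$ has rank and norm at most $C_0$. Let $a<\varrho_1<\varrho_2$. Then for some $\varrho\in[\varrho_1,\varrho_2]$, the spectral projection $\mathcal P$ of $\mathcal T$ onto $\{|z|>\varrho\}$ has rank at most $C$, and*
$$\|\mathcal T^l(I-\mathcal P)\|\le C\varrho^l,\qquad\|\mathcal T^{-l}\mathcal P\|\le C\varrho^{-l}\qquad(l\ge0).$$
*The inverse is taken on the range of $\mathcal P$, and $C$ depends only on $C_0,a,\varrho_1,\varrho_2$.*

*Proof.* Factor $\mathcal T-\mathcal T_0=J_1J_2$, with bounded factors and bounded inner dimension. Put
$$g(z)=\det\big(I-J_2(z-\mathcal T_0)^{-1}J_1\big)=\frac{\det(z-\mathcal T)}{\det(z-\mathcal T_0)}.$$
All such functions are holomorphic and locally uniformly bounded on $\{|z|>a\}\cup\{\infty\}$, with $g(\infty)=1$. By Montel's theorem, every sequence of them has a subsequence converging to a nonzero function. That limit has finitely many zeros in $|z|\ge\varrho_1$.

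Compactness and Hurwitz's theorem therefore give a uniform $C$ such that each $g$ has at most $C$ zeros in $|z|\ge\varrho_1$, and satisfies $|g|\ge1/C$ on some circle $|z|=\varrho\in[\varrho_1,\varrho_2]$. On that circle, the Woodbury identity and Cramer's rule bound $(z-\mathcal T)^{-1}$. Its Laurent coefficients are, up to sign, the operators in the statement. Cauchy's estimates finish the proof. ∎

Fix $\zeta>0$ with $\gamma_*-10\zeta>\gamma$. Apply Lemma 7 twice, with $a=e^\zeta$. This gives projections $\mathcal P$ and $\mathcal P'$ at radii
$$\varrho\in[e^{2\zeta},e^{3\zeta}],\qquad\varrho'\in[e^{\gamma_*/2-2\zeta},e^{\gamma_*/2-\zeta}].$$
The range of $\mathcal P'$ lies in that of $\mathcal P$. The learner does not need to compute either projection.

**Lemma 8 (Initialization).** *In $O(1)$ passes the learner can form a state $\Omega$ with at most $k$ columns and $\|\Omega\|\le C\lambda^{-1/2}\log d$, such that every $y$ in the range of $\mathcal P$ equals $\mathcal P\Omega c$ for some $\|c\|\le C\|y\|$.*

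*Proof.* Suppose first that $\lambda_0\le s/d^2$. Take $\Omega$ with $k$ columns and independent $\mathcal N(0,1/k)$ entries. Then $\|\Omega\|\le C\sqrt{d/k}$. The projection $\mathcal P$ is independent of $\Omega$ and has bounded rank, and its nonzero singular values are at least one. Since $k\to\infty$, the map $\mathcal P\Omega$ is onto the range of $\mathcal P$, with nonzero singular values at least $1/2$.

Now suppose $\lambda_0>s/d^2$. The rescaled hints give $\tilde O=O+\Xi/\sqrt{\lambda_0d}$, where the nonzero entries of $\Xi$ are standard Gaussian and independent of the task and the examples. For a constant $l_1$, let $\mathcal J$ map a sequence of $l_1B$ impulses to the state that (14) reaches from rest after $l_1$ passes. The learner computes $\Omega=\mathcal J(I\otimes\tilde O)$. This has $O(1)$ columns and norm $O(\lambda_0^{-1/2})$. Put $\Omega_0=\mathcal J(I\otimes O)$.

Given $y$, run the noise recursion from $\mathcal T^{-l_1}y$. This is (14) with impulses $-\mathcal MQ_n/\sqrt B$, which lie in the range of $O$. Hence
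$$\mathcal T_0^{l_1}\mathcal T^{-l_1}y=y-\Omega_0\,c(y)$$
for a bounded linear map $c(\cdot)$. After applying $\mathcal P$, the left side has norm at most $Ce^{-\zeta l_1}\|y\|$. For large $l_1$ this is at most $\|y\|/4$.

Also $\mathcal P(\Omega-\Omega_0)=o(1)$, because $\mathcal P\mathcal J$ has bounded rank and norm, is independent of $\Xi$, and $\lambda_0d\to\infty$. So $y\mapsto\mathcal P\Omega c(y)$ is within $1/2$ of the identity on the range of $\mathcal P$, and has a bounded inverse there. ∎

### C.4 Completing the upper bound

**Growth.** Let $l_2=\lceil\sqrt{\log d}\,\rceil$. Run (14) from $\Omega$ for $l=L-2l_2$ passes. Since $z_i\ge e^\zeta\varrho'$,
$$(I-\mathcal P')\mathbf f_i=\sum_{j\ge0}z_i^{-j-1}\,\mathcal T^j(I-\mathcal P')(z_i-\mathcal T)\mathbf f_i=o(1).$$
Apply Lemma 8 to $y=\mathcal T^{-l}\mathcal P'\mathbf f_i$. It gives $c_i$ with $\|c_i\|\le C\varrho'^{-l}$ and
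$$\mathcal T^l\Omega c_i=\mathcal P'\mathbf f_i+\mathcal T^l(I-\mathcal P)\Omega c_i .$$
The last term has norm at most
$$C(\varrho/\varrho')^l\lambda^{-1/2}\log d\le C\exp\!\big[-\tfrac L2\big(\gamma_*-10\zeta-\gamma-o(1)\big)\big]\to0 .$$
So the first component $F$ of $\mathcal T^l\Omega$ satisfies $Fc_i=f_i[i]+o(1)$ for every $i\le r_+$.

**Readout.** By (13) and Lemma 6(b), the matrix $\big(\langle f_i[i],\chi_j[j]\rangle\big)_{i,j\le r_+}$ tends to a positive diagonal matrix. Choose a constant $C_1>\|\mathcal Z\|$, and spend $l_2$ passes computing $\tilde F=(\mathcal Z+C_1I)^{l_2}F$. The gap in Lemma 4 and $l_2\to\infty$ give bounded vectors $c_i'$ with $\tilde Fc_i'=\chi_i[i]+o(1)$.

Let $P$ project onto the column space of $\tilde F$. One more pass multiplies $\mathcal Z$ by an orthonormal basis of that space, which determines $P\mathcal ZP$. Lemma 4 gives the risk in (4). The total number of passes is $O(1)+l+l_2+1\le L$.

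**Precision.** There are $O(\log d)$ linear steps, each of bounded norm, and $K\le d^{O(1)}$. So all entries and all error amplification factors are at most $d^{O(1)}$. The vectors $c_i$ and $c_i'$ are bounded. Rounding every summand to $O(\log d)$ bits therefore changes the identities above by $o(1)$. We define $P$ from the rounded $\tilde F$.

The learner stores $O(Bdk\log d)=O(s/\log d)$ bits, and each sum is no larger. Clipping the output, as in Lemma 4, controls the risk on the failure events. This completes the proof of Theorem 1. ∎
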